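# Density Estimation and Manifold Learning below the Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berenfeld and Hoffmann showed that a density on an unknown submanifold cannot be estimated without a lower bound on the reach, however smooth the submanifold is. We determine how much reach is needed. For an α-Hölder submanifold of dimension $d$, volume of order $V$ and reach $\tau$, the answer is governed by $S=V\tau^{-d/\alpha}$, in place of the classical $V\tau^{-d}$. Building a neighbourhood graph free of short-circuits takes of order $S\log S$ points. Recovering the homology takes of order $S+V\tau^{-1/\alpha}\log S$ points. Both results allow arbitrarily many folds. For bounded $V$, the density at a point can be estimated if and only if $n\gg S$, and $\int f^k$, for large integers $k$, if and only if $n\gg S^{1-1/k}$. The lower bounds hold once the ambient dimension exceeds a function of $d$.

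## Introduction

**Observations.** Independent points $X_1,\dots,X_n\in\mathbb R^D$, drawn with density $f$ on an unknown $d$-dimensional submanifold $M$.

**Goal.** Recover $f$, the intrinsic neighbours of each point, and the topology of $M$.

**Assumption.** $M$ is α-Hölder with $\alpha\ge2$, but it may fold back on itself very tightly and any number of times.

### Why allow tight folds?

Most guarantees in manifold inference require the sample to be dense at the scale of the reach $\tau$. The reach is small when $M$ is strongly curved, and also when two distant parts of $M$ pass close to each other [Aamari et al., 2019]. The model of [Berenfeld and Hoffmann, 2020, 2021] separates these effects, because it bounds the derivatives of $M$ independently of $\tau$. They obtain the usual nonparametric rate for fixed $\tau$, and show that no estimator is uniformly consistent when $\tau$ is unconstrained. We describe the transition between these two statements.

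As an example, take the concentric spheres of radii $1,1+2\tau,\dots,2$ in $\mathbb R^{d+1}$. We show that about $\tau^{-1-d/\alpha}$ points suffice to assign every point to its sphere. At that sample size the cloud looks $(d+1)$-dimensional, and the nearest neighbour of a typical point is many spheres away.

### What was known?

- Homology can be recovered from $V\tau^{-d}\log(V\tau^{-d})$ points [Niyogi et al., 2008]. This is optimal when only the reach is constrained [Balakrishnan et al., 2013].
- The analysis of Isomap requires neighbourhoods smaller than the gap between branches [Bernstein et al., 2000]. Short-circuits are its classical weakness [Balasubramanian and Schwartz, 2002]. See [Saidi et al., 2024] for a pruning method.
- The closest work is [Arias-Castro et al., 2011]. Using local linear fits, they cluster a *fixed number* of $C^2$ surfaces, each with reach bounded below, at a separation of about $(\log n/n)^{2/d}$. They also discuss smoother surfaces. The exponent for $\alpha=2$ thus originates there.
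- Counting points in thin slabs also appears in [Arias-Castro et al., 2005] and [Aamari and Berenfeld, 2024]. The latter, like [Chen and Li, 2026], treats finite unions of manifolds that may intersect.

### Contribution

We prove matching upper and lower bounds for four problems.

| Problem | Sample size needed |
|---|---|
| Graph without short-circuits | $\asymp S\log S$ |
| Homology | $\asymp S+V\tau^{-1/\alpha}\log S$ |
| Density at a point ($V$ fixed) | $\gg S$ |
| $\int f^k$ for large $k$ ($V$ fixed) | $\gg S^{1-1/k}$ |

The main difficulty is that the sheet through a point may carry a vanishing fraction of the points around it. The upper bounds rest on a dichotomy that does not involve the number of sheets: a thin polynomial slab either follows one sheet or has little mass. The lower bounds all come from one family of intrinsically flat manifolds whose sheets are braided at random.

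## 1. A statistical model for sampling on folded manifolds

### Regularity and reach

Let $M\subset\mathbb R^D$ be a smooth compact $d$-submanifold without boundary, not necessarily connected. Write $d_M$ for its intrinsic distance, $B_M$ for its intrinsic balls and $\mu_M$ for its volume measure. Balls are closed unless stated otherwise.

For a map $g$ on a Euclidean ball and $j=\lceil\gamma\rceil-1$, set
$$|g|_\gamma=\sup_{u\ne v}\frac{\|\mathrm d^jg(u)-\mathrm d^jg(v)\|_{\rm op}}{\|u-v\|^{\gamma-j}} .$$
Following Berenfeld and Hoffmann, for $g$ defined on $M$ we put $|g|_\gamma=\sup_{x\in M}|g\circ\exp_x|_\gamma$, where $\exp_x$ is restricted to a ball of fixed radius $\rho$. We write $|M|_\alpha$ for the coefficient of the inclusion $M\to\mathbb R^D$.

The reach $\tau_M$ is the supremum of the distances from $M$ within which the nearest-point projection $\mathrm{pr}_M$ is well defined. This projection is continuous there [Federer, 1959].

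### Statistical model

Fix $d\ge1$, $\alpha\ge2$, $0<\beta\le\alpha-1$, $\kappa>1$, $p\ge1$ and $\rho,A,B>0$. For $0<\tau\le1/2$ and $V\ge2$, let $\Sigma(\tau,V)$ be the set of laws $P=f\mu_M$ satisfying:

- **Support conditions:** $\tau_M\ge\tau$ and $|M|_\alpha\le A$.
- **Density conditions:** $1/V\le f\le\kappa/V$ and $|f|_\beta\le B/V$.

The volume of $M$ then lies between $V/\kappa$ and $V$. We write
$$S=V\tau^{-d/\alpha},\qquad m=\lceil\alpha\rceil-1,\qquad k_0=\binom{m+d}{d}.$$

Constants $c,C$ depend only on the fixed parameters. They do not depend on $n$, $\tau$, $V$ or $D$ unless we say so. Lower bounds are proved under the condition

**(H)** $\quad D\ge2d+2^{d+1},\quad A\ge A_0(d,\alpha),\quad V\ge V_0,\quad\tau\le\tau_0,$

for suitable constants $A_0,V_0,\tau_0$. Upper bounds do not need (H).

The *sample complexity* of a task is the least $n\ge2$ for which some procedure succeeds with probability at least $3/4$ under every $P\in\Sigma(\tau,V)$.

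## 2. Main results

### Unfolding the sample

Call a graph on the sample an *unfolding* if its edges have intrinsic length at most $1$, and any two sample points on the same component of $M$ are joined by a path.

A *patch* at $x\in\mathbb R^D$ is a map
$$F(y)=\pi^\perp(y-x)-q(\pi(y-x)).$$
Here $\pi$ is the orthogonal projection onto a $d$-dimensional subspace $T$. The map $q:T\to T^\perp$ is a polynomial of degree at most $m$, with $q(0)=0$, $\mathrm dq(0)=0$ and $\|\mathrm d^jq(0)\|_{\rm op}\le L$. The *slabs* of $F$ are
$$\mathrm{Sl}_F(r,w)=\{y\in B(x,r):\|F(y)\|\le w\}.$$

Given a radius $r$, put $w_r=L(2r)^\alpha$. A set $Y$ *fits at* $x$ if $Y\subset\mathrm{Sl}_F(r,w_r)$ for some patch $F$ at $x$. For each finite $Y$ that fits, choose one such $F$ by a fixed semialgebraic rule, and set
$$\mathrm{Sl}^+(x,Y)=\mathrm{Sl}_F(r,C_1w_r).$$
The constants $L$ and $C_1$ are fixed in the appendix.

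**The estimator.** Given $x$, consider the slabs $\mathrm{Sl}^+(x,Y)$, where $Y$ ranges over the sets of fewer than $k_0$ sample points, other than $x$, that fit at $x$. Let $\widehat M(x)$ be the set of sample points in the most populated of these slabs. The graph $\widehat{\mathcal G}_r$ joins each $X_i$ to the other points of $\widehat M(X_i)$.

**Theorem 1.**

*(i) Let $n\ge2$ and $(CV\log n/n)^{1/d}\le r\le c\tau^{1/\alpha}$. For every $P\in\Sigma(\tau,V)$, with probability at least $1-1/n$, the graph $\widehat{\mathcal G}_r$ is an unfolding, and its edges are exactly the pairs with*
$$\|X_i-X_j\|\le r\quad\text{and}\quad d_M(X_i,X_j)\le2r.$$

*(ii) Under (H), the sample complexity of unfolding is of order $S\log S$.*

Thus the estimator removes every short-circuit from the $r$-neighbourhood graph, and removes nothing else. It examines polynomially many slabs. The smallest admissible $r$ does not involve $\tau$, so the procedure adapts to the reach.

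### The density at a point

Fix $x_0\in\mathbb R^D$, and consider the relative minimax risk
$$\mathcal R_n(\tau,V)=V\inf_{\widehat f}\ \sup_{P\in\Sigma(\tau,V),\ x_0\in M}\mathbb E_{P^{\otimes n}}\big[|\widehat f-f(x_0)|^p\big]^{1/p}.$$

**Theorem 2.** *For $n\ge V$,*
$$\mathcal R_n(\tau,V)\le C\,(n/V)^{-\frac{\beta}{2\beta+d}}+CV^{k_0}e^{-cn/S}.$$
*Under (H), for $n\ge V$,*
$$\mathcal R_n(\tau,V)\ge c\,(n/V)^{-\frac{\beta}{2\beta+d}}+c\,e^{-Cn/S}.$$

The factor $V^{k_0}$ is absorbed by the exponential once $n\ge CS\log V$. For fixed $V$, uniform consistency is possible if and only if $\tau\gg n^{-\alpha/d}$. The fixed-reach rate persists for $\tau\ge(CV\log n/n)^{\alpha/d}$ and is lost for $\tau\le(cV\log n/n)^{\alpha/d}$.

### Homology

**Theorem 3.** *In this statement the constants of the upper bound may depend on $D$. If $n\ge CS$, some estimator returns the integral homology groups of $M$ with error probability at most*
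$$S^{C}\exp\big(-cn\tau^{1/\alpha}/V\big).$$
*Under (H), the sample complexity of homology is of order*
$$S+V\tau^{-1/\alpha}\log S.$$
*The lower bound already holds for the number of connected components.*

When $d\ge2$ and $V$ is polynomial in $1/\tau$, the sample complexity is $S$, with no logarithm. The topology is then recovered although a positive fraction of the points cannot be assigned to a sheet. The second term is the cost of excluding an unsampled crack of width $\tau^{1/\alpha}$, across which two sheets could be exchanged.

### Below the threshold

Some information about $f$ survives when $n\ll S$.

**Theorem 4.** *Fix $V$ and an integer $k>k_0$. Let $\tau_n\to0$ and $S_n=V\tau_n^{-d/\alpha}$. If*
$$n/S_n^{1-1/k}\to\infty,$$
*then $\int f^k\,\mathrm d\mu_M$ can be estimated consistently, uniformly over $\Sigma(\tau_n,V)$. Under (H), with $V_0,\tau_0$ depending also on $k$, this condition is necessary.*

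The exponent $1-1/k$ is the one found for Rényi entropy on an alphabet of size $S$ [Acharya et al., 2017].

Any continuous function on $[1/V,\kappa/V]$ is a uniform limit of polynomials divisible by $t^{k_0+1}$. Hence the volume of $M$ and the Shannon entropy of $f$ can be estimated whenever $n\ge S^{1-o(1)}$. This includes $n=S/\log S$, where neither $f(x_0)$ nor the number of components can be found.

## 3. Conclusion

The sampling scale needed to learn a smooth manifold is $\tau^{1/\alpha}$. Bounded curvature alone replaces $\tau^{-d}$ by its square root, however many folds there are.

Several cases are not covered. The lower bounds use extra codimension, and the thresholds for hypersurfaces may differ. We have not treated noise, the orders $k\le k_0$ in Theorem 4, or the range $\beta>\alpha-1$. The estimator of Theorem 3 is not claimed to be computationally efficient.

## Appendix: proofs

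Write $N=n/V$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. We use two Chernoff bounds for a binomial variable $Z$:
$$\mathbb EZ\ge2y\ \Rightarrow\ \mathbb P(Z\le y)\le e^{-y/4},\qquad \mathbb EZ\le y/8\ \Rightarrow\ \mathbb P(Z\ge y)\le e^{-y}.\tag{1}$$

### A.1 Local geometry

For a unit vector $e$, the function $\langle\exp_x-x,e\rangle$ is bounded by $\rho$ and has α-Hölder coefficient at most $A$. By Taylor's formula, the derivatives of $\exp_x$ of orders $1,\dots,m$ are therefore bounded by a constant $L_0$, and $\mathrm d\exp_x$ is $L_0$-Lipschitz. Fix $\rho_0<\min(\rho,1)$ with $L_0\rho_0\le1/(10d)$.

A *chart* is any map $\psi:B(0,\rho_0)\subset\mathbb R^d\to\mathbb R^D$ that satisfies these bounds, has $|\psi|_\alpha\le A$, and has an isometric differential at $0$. Charts distort distances by a factor in $[0.9,1.1]$ and volumes by a factor in $[1/2,2]$. Each $\exp_x$ is a chart. It is thus injective on $B(0,\rho_0)$, and $d_M(x,\exp_xv)=\|v\|$ there.

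We use five facts.

**(G1)** If $d_M(x,y)\le\rho_0$, then $d_M(x,y)\le2\|x-y\|$. An intrinsic ball of radius $s\le\rho_0$ has volume between $v_ds^d/2$ and $2v_ds^d$, which gives the usual packing bounds.

**(G2)** If $x,y\in M$ and $\|x-y\|\le\tau$, then $d_M(x,y)\le2\|x-y\|$. This follows from the bound $d_M(x,y)\le2\tau\arcsin(\|x-y\|/2\tau)$ of [Boissonnat et al., 2019]. Consequently a Euclidean ball of radius $s\le\min(\tau/2,\rho_0/4)$ has $\mu_M$-measure at most $Cs^d$.

**(G3)** A Euclidean ball of radius $s\le\rho_0/4$ has $P$-measure at most $Cs^d$. Indeed, $M$ is covered by $CV$ intrinsic balls of radius $\rho_0/2$. By (G1), each meets the Euclidean ball in a set of intrinsic diameter at most $4s$, and $f\le\kappa/V$.

**(G4)** For $L$ large enough, every chart $\psi$ and every $\|u\|\le\rho_0/2$ admit a patch $F$ at $\psi(u)$ with
$$\|F(\psi(u+v))\|\le L\|v\|^\alpha\qquad\text{for }\|v\|\le1/L.$$
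To see this, let $T$ be the image of $\mathrm d\psi(u)$. The inverse function theorem in dimension $d$ writes $\psi$ locally as the graph over $T$ of a function with bounded $C^\alpha$ norm. Take for $q$ its Taylor polynomial.

**(G5)** Let $F$ be a patch at $x$. Let $g$ be a chart with $g(0)\in B(x,1)$, or the parametrization $u\mapsto x+u+q(u)$ of another patch at $x$. By the chain rule, $F\circ g$ is within $Cs^\alpha$ of its Taylor polynomial of degree $m$ on $B(0,s)$, for $s\le\rho_0$.

For $x\in M$ and small $r$, define the *sheet* of $x$ by
$$M(x,r)=B(x,r)\cap B_M(x,\rho_0)=B(x,r)\cap B_M(x,2r).$$
It contains $B_M(x,r)$, and it fits at $x$ by (G4).

### A.2 A dichotomy for slabs

We begin with a relative form of Remez's inequality. The reduction to rays is that of [Brudnyi and Ganzburg, 1973].

**Lemma 1.** *Let $\Pi$ be a vector-valued polynomial of degree at most $m$ on a ball $\Omega\subset\mathbb R^d$, with $\max_\Omega\|\Pi\|\ge s$. For $0<w<s$,*
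$$|\{v\in\Omega:\|\Pi(v)\|\le w\}|\le4d\,(w/s)^{1/m}\,|\{v\in\Omega:\|\Pi(v)\|<s\}|.$$

*Proof.* Use polar coordinates around a point where $\|\Pi\|\ge s$. On each ray, $\{\|\Pi\|<s\}$ is a finite union of intervals. Let $I$ be one of them, with endpoints $a<b$, and let $E=I\cap\{\|\Pi\|\le w\}$.

We have $\|\Pi(a)\|=s$. Remez's inequality states that $\sup_I|g|\le(4|I|/|E|)^m\sup_E|g|$ for real polynomials of degree at most $m$. Applied to $g=\langle\Pi,\Pi(a)/s\rangle$, it gives $|E|\le4(w/s)^{1/m}|I|$. Therefore
$$\int_E\varrho^{d-1}\mathrm d\varrho\le4(w/s)^{1/m}b^{d-1}(b-a)\le4d\,(w/s)^{1/m}\int_I\varrho^{d-1}\mathrm d\varrho .$$
Sum over the intervals and integrate over directions. ∎

**Lemma 2.** *Let $r\le c$, $t=\min(\tau,r)$ and $r^\alpha\le w\le ct$. For every patch $F$ at any $x\in\mathbb R^D$, one of the following holds:*

*(a) $\mu_M(\mathrm{Sl}_F(r,w))\le C(w/t)^{1/m}r^d$;*

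*(b) for some $z\in M$, every point of $\mathrm{Sl}_F(r,w)$ is within $t/4$ of $B_M(z,8r)$.*

*Proof.* Put $s=t/100$ and $\Omega=B(0,8r)$. Let $(z_j)$ be a maximal subset of $M\cap B(x,r)$ that is $r$-separated for $d_M$. The balls $B_M(z_j,8r)$ cover $M\cap B(x,r)$ and have bounded overlap. By (G5), each $F\circ\exp_{z_j}$ is within $Cw$ of a polynomial $\Pi_j$ of degree at most $m$ on $\Omega$. We take $c$ so small that $(C+1)w<s$.

*First case: $\max_\Omega\|\Pi_j\|\ge s$ for every $j$.* Lemma 1 and the bounded overlap give
$$\begin{aligned}\mu_M(\mathrm{Sl}_F(r,w))&\le2\sum_j|\{\|\Pi_j\|\le(C+1)w\}|\\&\le C'(w/t)^{1/m}\sum_j|\{\|\Pi_j\|<s\}|\\&\le C''(w/t)^{1/m}\,\mu_M(\mathrm{Sl}_F(9r,2s)).\end{aligned}$$
The last slab lies within $2s$ of a $1$-Lipschitz graph over a $d$-dimensional ball of radius $9r$. It is therefore covered by $C(r/s)^d$ balls of radius $4s$. Each has measure at most $Cs^d$ by (G2). This proves (a).

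*Second case: $\max_\Omega\|\Pi_j\|<s$ for some $j$.* Put $z=z_j$. Then $\|F\circ\exp_z\|\le2s$ on $\Omega\subset T_zM$.

We have $\|q(u)\|\le C\|u\|^2$ and $\exp_zv=z+v+O(r^2)$ on $\Omega$. Comparing the values of $F\circ\exp_z$ at $v$ and at $0$ gives
$$\|\pi^\perp v\|\le4s+Cr^2\le r/20\qquad(v\in\Omega).$$
So $\pi:T_zM\to T$ has an inverse $\pi_z^{-1}$ of norm at most $2$.

Let $y\in\mathrm{Sl}_F(r,w)$. Since $\|y-z\|\le2r$, the continuous map
$$v\mapsto\pi_z^{-1}\pi\big(y-z-(\exp_zv-z-v)\big)$$
sends $\Omega$ into itself. A fixed point yields $y'\in B_M(z,8r)$ with $\pi y'=\pi y$. Then
$$\|y-y'\|=\|F(y)-F(y')\|\le w+2s\le t/4,$$
which proves (b). ∎

For $x\in M$, call $\mathrm{Sl}^+(x,Y)$ *impure* if it contains a point of $M\setminus M(x,r)$.

**Corollary 3.** *If $r\le\varepsilon\tau^{1/\alpha}$ with $\varepsilon\le c$, then every impure slab has $\mu_M$-measure at most $C\varepsilon^{1/m}r^d$.*

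*Proof.* Apply Lemma 2 with $w=C_1w_r$, for which $w/t\le C\varepsilon$. In case (b), (G2) places all points of $M$ in the slab, including $x$, in $B_M(z,9r)$. They then lie in $M(x,r)$, since $18r\le\rho_0$. So an impure slab satisfies (a). ∎

### A.3 Proof of Theorem 1(i)

The next lemma is a sample compression scheme in the sense of [Littlestone and Warmuth, 1986]. It is what makes the constants independent of $D$.

**Lemma 4.** *Let $r\le c$. If a finite set $Y$ fits at $x$, there is $Y_0\subset Y$ with $|Y_0|<k_0$ such that, for every patch $F'$ at $x$,*
$$Y_0\subset\mathrm{Sl}_{F'}(r,w_r)\quad\Longrightarrow\quad Y\subset\mathrm{Sl}_{F'}(r,C_1w_r).$$

*Proof.* Take a patch fitting $Y$, with projection $\pi$ and polynomial $q$. Put $g(u)=x+u+q(u)$ and $u_y=\pi(y-x)$, so that $\|y-g(u_y)\|\le w_r$ for $y\in Y$.

Evaluation at $u_y$ is a linear form on the real polynomials of degree at most $m$ that vanish at $0$. This space has dimension $k_0-1$. Among these forms choose a basis of their span with maximal volume, and let $Y_0$ index it. By Cramer's rule, each of the forms is a combination of this basis with coefficients in $[-1,1]$.

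Let $\Pi$ be the Taylor polynomial of $F'\circ g$. It vanishes at $0$. The map $F'$ is $2$-Lipschitz on $B(x,2r)$, so (G5) gives $\|F'(y)-\Pi(u_y)\|\le Cw_r$ for $y\in Y$. Thus $\|\Pi(u_y)\|\le(C+1)w_r$ on $Y_0$, and hence $\|\Pi(u_y)\|\le k_0(C+1)w_r$ on $Y$. The claim follows. ∎

Say that $\widehat M(x)$ is *exact* if it equals the set of sample points in $M(x,r)$.

**Proposition 5.** *Let $r\le c\tau^{1/\alpha}$ and $\nu=Nr^d$. For fixed $x\in M$, or conditionally on $X_i=x$,*
$$\mathbb P\big(\widehat M(x)\text{ is not exact}\big)\le CV^{k_0}e^{-c\nu}.$$

*Proof.* Put $y=v_d\nu/8$. We may assume $y\ge2k_0$, since the bound is otherwise trivial. The point $x$ lies in every slab, and we leave it out of all counts.

Let $Y$ be the set of sample points in $M(x,r)$. By (1), $|Y|>y$ except with probability $e^{-y/4}$. Since $Y$ fits at $x$, Lemma 4 shows that one of the candidate slabs contains $Y$.

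Now condition on the points that define a candidate, and suppose it is impure. By Corollary 3, for $c$ small, the expected number of other sample points in it is at most $y/16$. By (1), it contains at least $y$ points with probability at most $e^{-y/2}$. By (G3), the expected number of candidates is at most
$$\sum_{j<k_0}(Cnr^d)^j\le C(V\nu)^{k_0}.$$

Outside an event of the stated probability, the winning slab therefore has at least $|Y|$ points and is not impure. Its points are then exactly those of $Y$. ∎

Under the hypothesis of Theorem 1(i), $\nu\ge C\log n$ and $V\le n$. A union bound makes all the sets $\widehat M(X_i)$ exact with probability at least $1-1/(2n)$.

An intrinsic $r/8$-net of $M$ has at most $CVr^{-d}\le Cn$ points. Each of its balls is empty with probability at most $e^{-c\nu}$. So the sample is $r/4$-dense in $M$ with probability at least $1-1/(2n)$.

On these events, cut a geodesic between two sample points into steps of length at most $r/2$, and move each intermediate point to a sample point within $r/4$. This gives a path in $\widehat{\mathcal G}_r$, which is therefore an unfolding.

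An admissible $r$ exists as soon as $n\ge CS\log S$, which gives the upper bound in (ii). ∎

### A.4 Upper bound in Theorem 2

Take $r=c\tau^{1/\alpha}$, so that $\nu=Nr^d\asymp n/S$. We clip the estimator to $[0,\kappa/V]$, and may thus assume $\nu\ge1$. Let $h\le h_0=\rho_0/20$.

*Selecting the sheet.* Keep the sample points of $B(x_0,h)$ that can be reached from $x_0$ by steps $y\to y'\in\widehat M(y)$ without leaving $B(x_0,3h)$. Let $\mathcal E$ be the event that:

- $\widehat M$ is exact at $x_0$ and at all sample points of $M(x_0,3h)$;
- if $h>r$, every point of $B_M(x_0,2h)$ is within intrinsic distance $r/4$ of the sample.

As in A.3,
$$\mathbb P(\mathcal E^c)\le C(1+Nh^d)V^{k_0}e^{-c_1\nu}.$$

On $\mathcal E$, the steps stay in $M(x_0,3h)$ by induction, because $6h+2r\le\rho_0$. Every sample point of $M(x_0,h)$ is reached: in one step if $h\le r$, and along a geodesic otherwise. So the kept points are exactly the sample points of $M(x_0,h)$.

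*Smoothing on the sheet.* We use Richardson extrapolation, as in [Berenfeld and Hoffmann, 2021], and check that the constants do not involve $\tau$. Let $K_0(z)$ be a smooth function of $\|z\|^2$, supported in the unit ball, with integral $1$ over $d$-dimensional subspaces. Let $J$ be the Jacobian of $\exp_{x_0}$. Then
$$\begin{aligned}\Gamma(h)&:=h^{-d}\int_{M(x_0,h)}K_0\Big(\frac{y-x_0}h\Big)\,\mathrm dP(y)\\&=\int_{\|v\|\le2}K_0\Big(\int_0^1\mathrm d\exp_{x_0}(shv)v\,\mathrm ds\Big)\,f(\exp_{x_0}hv)\,J(hv)\,\mathrm dv .\end{aligned}$$
Since $\beta\le\alpha-1$, the function $V\Gamma$ has bounded $C^\beta$ norm on $[0,h_0]$. Also $\Gamma(0)=f(x_0)$.

Choose $a_1,\dots,a_{\lceil\beta\rceil}$ with $\sum_ja_jj^{-i}=\mathbf 1_{i=0}$ for $0\le i<\lceil\beta\rceil$, and set $K(z)=\sum_ja_jj^dK_0(jz)$. Our estimator is $(nh^d)^{-1}\sum K((X_i-x_0)/h)$, summed over the kept points and then clipped.

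The same sum over the sample points of $M(x_0,h)$ has mean
$$\sum_ja_j\Gamma(h/j)=f(x_0)+O(h^\beta/V).$$
When $Nh^d\ge c$, Bernstein's inequality bounds its $L^p$ deviation by $CV^{-1}(Nh^d)^{-1/2}$. Hence
$$\mathcal R_n\le C\big(h^\beta+(Nh^d)^{-1/2}+\mathbb P(\mathcal E^c)^{1/p}\big).$$
The choice $h=h_0\min\{N^{-1/(2\beta+d)},(e^{c_1\nu/2}/N)^{1/d}\}$ gives the result. ∎

### A.5 Upper bound in Theorem 3

When $n\asymp S$, local decisions fail at a positive fraction of locations. We therefore test charts of fixed size, and show that the failures cannot cut a chart into large pieces. This is a surface-order estimate in the spirit of [Deuschel and Pisztora, 1996].

Two sites of $\{1,\dots,G\}^d$ are *$*$-adjacent* if their sup-distance is $1$. Call a set *large* if it is $*$-connected and has at least $G^{d-1}$ sites.

**Lemma 6.** *Let $\eta\le1/4$. Suppose $Z\subset\{1,\dots,G\}^d$ satisfies $|Z\cap\mathcal A|\le2\eta|\mathcal A|$ for every large $\mathcal A$. Then the complement of $Z$ has a nearest-neighbour component with at least $(1-8(d+1)\eta)G^d$ sites.*

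*Proof.* If $d=1$, singletons are large and $Z$ is empty. Let $d\ge2$.

We first recall that a minimal set $\Xi$ of sites separating two sites $x,y$ is $*$-connected [Timár, 2013]. Suppose it splits into nonempty parts $\Xi_1,\Xi_2$ that are not $*$-adjacent. Consider the edges from the component of $x$ to $\Xi_1$. Every unit square contains an even number of them, and so does every cycle. By minimality, there is a path from $x$ to $y$ avoiding $\Xi_1$ and another avoiding $\Xi_2$. The first uses none of these edges and the second an odd number, a contradiction.

Let $H$ be a slice on which one coordinate is constant. Let $Z_H$ be the union of the $*$-components of $Z$ that meet $H$. The set $H\cup Z_H$ is large, so $|Z_H|\le4\eta G^{d-1}$.

Take $x,y$ independent and uniform in $H$, and join them as follows. Move the constant coordinate to a uniform value, change the other coordinates one at a time, and return to $H$. Each of the $d+1$ lines used is uniform among the $G^{d-1}$ lines of its direction. So the path avoids $Z_H$ with probability at least $1-4(d+1)\eta$.

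In that case $x,y\notin Z$, and $Z$ does not separate them. Otherwise a minimal separating subset of $Z$ would meet $H$, be $*$-connected, and thus lie in $Z_H$.

Finally, take $x,y$ independent and uniform in the whole grid. Apply the above to $(x,z)$ and $(z,y)$, where $z_1=x_1$, $z_2=y_2$, and the other coordinates of $z$ are fresh and uniform. Then $x$ and $y$ are connected outside $Z$ with probability at least $1-8(d+1)\eta$. This probability is at most the relative size of the largest component. ∎

In the rest of A.5, constants may depend on $D$, except those written $c_d,C_d$. We choose small constants in the following order: $\eta$ depending on $d$, then $\delta$, then $\varepsilon$.

**Accepted charts.** Cut $Q=[-\delta,\delta]^d$ into $G^d$ closed cells of side $a$, with diameter $r=\sqrt d\,a$ between $\varepsilon\tau^{1/\alpha}/2$ and $\varepsilon\tau^{1/\alpha}$. Put $t=\min(\tau,r)$ and $\nu=Na^d\asymp n/S$.

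By the Arzelà–Ascoli theorem, there is a family $\mathcal F$ of charts that is $r^\alpha$-dense in sup norm among all charts, with finitely many members meeting any bounded set. For $\psi\in\mathcal F$, call a cell $\square$:

- *heavy* if at least $\nu/4$ sample points lie within $r^\alpha$ of $\psi(\square)$;
- *loose* if some point of $\psi(\square)$ is farther than $t/4$ from $M$.

*Accept* $\psi$ if every large set $\mathcal A$ contains at most $\eta|\mathcal A|$ cells that are not heavy. Acceptance depends only on the data, and finitely many charts are accepted.

For the analysis, take a maximal $\delta/10$-separated subset of $(M,d_M)$. For each of its points $z$, choose a *true chart* $\psi_z\in\mathcal F$ within $r^\alpha$ of $\exp_z$.

There are at most $G^dC^j$ pairs $\mathcal A'\subset\mathcal A$ with $\mathcal A$ large of size $j$. In the first two steps we fix such a pair with $|\mathcal A'|>\eta j$.

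**Step 1: true charts are accepted.** Suppose no cell of $\mathcal A'$ is heavy for $\psi_z$. Then the image of these cells under $\exp_z$ contains fewer than $\nu|\mathcal A'|/4$ sample points. The expected number is at least twice as large. By (1), this has probability at most $e^{-c\nu j}$. There are at most $CV$ true charts.

**Step 2: few cells are both heavy and loose.** We classify charts as in [Kolmogorov and Tikhomirov, 1959]. Record the integer parts of the coordinates of $r^{|\gamma|-\alpha}\partial^\gamma\psi$, for $|\gamma|\le m$, at the centres of the cells of $\mathcal A$.

By Taylor's formula, the record of one cell leaves at most $C$ possibilities for a $*$-adjacent cell. A chart with a heavy cell passes near $M$, so there are at most $Vr^{-C}$ possibilities for the first cell. Following a spanning tree of $\mathcal A$ gives at most $Vr^{-C}C^j$ classes. Two charts in the same class differ by at most $C_2r^\alpha$ on the cells of $\mathcal A$.

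In each class fix, if there is one, a chart $\psi^*$ for which all cells of $\mathcal A'$ are loose. This choice does not depend on the data. Let $U$ be the union of the $(C_2+1)r^\alpha$-neighbourhoods of the sets $\psi^*(\square)$, $\square\in\mathcal A'$.

By (G4), each of these neighbourhoods lies in a slab $\mathrm{Sl}_F(r,Cr^\alpha)$. Looseness excludes case (b) of Lemma 2. Hence
$$nP(U)\le C\varepsilon^{1/m}\nu|\mathcal A'|.$$

If all cells of $\mathcal A'$ are heavy and loose for some $\psi$ in the class, then $U$ contains at least $c_d\nu|\mathcal A'|$ sample points. Here we use that a point is within $r^\alpha$ of at most $C_d$ of the sets $\psi(\square)$. For small $\varepsilon$, (1) bounds the probability of this by $e^{-c\nu j}$.

Now sum the bounds of both steps over all pairs and classes. If $\nu\ge C$, the total is at most
$$Vr^{-C}\sum_{j\ge G^{d-1}}C^je^{-c\nu j}\le S^{C'}\exp(-c'N\tau^{1/\alpha}).$$
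Outside an event of this probability, all true charts are accepted, and the loose cells of every accepted chart satisfy the hypothesis of Lemma 6. We assume this from now on.

**Step 3: each accepted chart follows one sheet.** Let the *core* of $\psi$ be the union of the cells in the largest component of non-loose cells. It fills a fraction at least $1-C_d\eta$ of $Q$.

Its image under $\mathrm{pr}_M\circ\psi$ is connected and has Euclidean diameter at most $3\sqrt d\,\delta$. By (G1), intrinsic distances in this image take no value in $(6\sqrt d\,\delta,\rho_0]$. By connectedness, its intrinsic diameter is at most $6\sqrt d\,\delta$.

Choose a point $o(\psi)$ in this image. A true chart has no loose cell, and for it we choose $o(\psi_z)=\mathrm{pr}_M\psi_z(0)$. The points $o(\psi)$ are then $\delta/5$-dense in $M$.

**Step 4: gluing the charts.** Join two accepted charts if, for one of their two orderings,
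$$|\{u\in Q:\mathrm{dist}(\psi(u),\psi'(Q))\le t/2\}|\ge c_d|Q|.$$
For $c_d$ small, and then $\eta$ small, this graph has three properties.

1. *True charts with $d_M(z,z')\le\delta/2$ are joined.* Indeed, $\exp_z$ maps $B(0,\delta/2)$ into $\exp_{z'}(Q)$.

2. *Every accepted chart is joined to a true chart.* Its projected core is covered by $C_d$ balls $B_M(z,\delta/10)$ of the net, and one of these receives a fraction at least $c_d$ of $Q$.

3. *Joined charts satisfy $d_M(o(\psi),o(\psi'))\le C_d\delta$.* Each cell of $\psi'$ accounts for a set of parameters $u$ of measure at most $C_da^d$. Discarding the cells outside both cores thus removes at most $C_d\eta|Q|$. So the images of the cores contain points within $t/2$ of each other. Their projections are within $t$, and (G2) applies.

It follows that the graph distance $\mathsf h$ satisfies, for an integer $\Lambda$ depending only on $d$,
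$$\frac{d_M(o(\psi),o(\psi'))}{\Lambda\delta}\le\mathsf h(\psi,\psi')\le\Lambda\Big(1+\frac{d_M(o(\psi),o(\psi'))}\delta\Big).$$

**Step 5: reading off the homology.** We use the interleaving argument of [Chazal and Oudot, 2008]. Let $\mathcal K_j$ be the complex of sets of accepted charts with $\mathsf h$-diameter at most $j$. Let $\mathcal C_s$ be the nerve of the open intrinsic balls of radius $s$ around the points $o(\psi)$. Then
$$\mathcal C_\delta\subset\mathcal K_{3\Lambda}\subset\mathcal C_{4\Lambda^2\delta}\subset\mathcal K_{9\Lambda^3}\subset\mathcal C_{10\Lambda^4\delta}.$$

The injectivity radius of $M$ is at least $\rho_0$, and its sectional curvature is bounded by the Gauss equation. Its convexity radius is therefore at least a constant, and we take $10\Lambda^4\delta$ smaller than that constant.

The three covers of $M$ are then good covers. By the persistent nerve lemma, their nerves have the homology of $M$, and the inclusions between them induce isomorphisms. Hence the image of $H_*(\mathcal K_{3\Lambda})$ in $H_*(\mathcal K_{9\Lambda^3})$ is isomorphic to $H_*(M)$. This image is our estimator. ∎

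### A.6 Sufficiency in Theorem 4

Constants may now depend on $k$ and $V$. Choose $r=\varepsilon_n\tau_n^{1/\alpha}$, with $\varepsilon_n\to0$ so slowly that $n^kr^{d(k-1)}\to\infty$.

Let $H(x_1,\dots,x_k)$ be the indicator that $\{x_2,\dots,x_k\}$ fits at $x_1$. Our estimator is the average of $H/(v_dr^d)^{k-1}$ over all $k$-tuples of distinct sample points.

*Mean.* Tuples contained in $M(X_1,r)$ always fit. Moreover $P(M(x,r))=v_dr^df(x)(1+o(1))$, uniformly over the model. These tuples therefore contribute $\int f^k\mathrm d\mu_M+o(1)$.

Consider a tuple that fits but is not contained in $M(X_1,r)$. Since $k-1\ge k_0$, Lemma 4 gives an index $i\ge2$ such that $\mathrm{Sl}^+(X_1,\{X_j:j\ne1,i\})$ contains the whole tuple. This slab is impure, and it does not depend on $X_i$. By Corollary 3 and (G3), such tuples have probability at most $C\varepsilon_n^{1/m}r^{d(k-1)}$. Their contribution tends to $0$.

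*Variance.* Two tuples sharing $j\ge1$ indices both fit only if all their points are within $2r$ of a shared point. By (G3), this has probability at most $Cr^{d(2k-j-1)}$. The variance is thus at most
$$C\sum_{j=1}^kn^{-j}r^{-d(j-1)}\le C'\big(n^{-1}+n^{-k}r^{-d(k-1)}\big)\to0.\qquad∎$$

### A.7 Lower bounds

#### Braided flat manifolds

We use a $k$-sheeted manifold, with $k=2$ except for Theorem 4. Let $\mathbb U_k$ be the group of $k$-th roots of unity. Put $b=k\tau$, and choose $\ell\in[b^{1/\alpha},2b^{1/\alpha}]$ such that $1/\ell$ is an even integer.

Take a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $J\in\mathbb Z^d$, set $\chi_J(u)=\prod_i\chi(u_i/\ell-J_i)$.

For a positive integer $R$, let $\iota$ embed the torus $\mathbb T=(\mathbb R/R\mathbb Z)\times(\mathbb R/\mathbb Z)^{d-1}$ isometrically in $\mathbb R^{2d}$, as a product of circles.

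Given a *twist* $\zeta\in\mathbb U_k$, consider maps $\omega:\mathbb Z^d\to\mathbb U_k$ that are $1/\ell$-periodic in $J_2,\dots,J_d$, and are multiplied by $\zeta$ when $J_1$ increases by $R/\ell$. Index the canonical basis of $\mathbb C^{2^d}$ by the parity classes of $\mathbb Z^d$. For $u\in\mathbb R^d$ and a *label* $\xi\in\mathbb U_k$, define
$$W(u)=b\sum_J\omega_J\chi_J(u)\,e_{J\bmod2},\qquad\Phi_\omega(u,\xi)=\big(\iota(u),\,\xi W(u)\big).$$

Since $\|W\|=b$ everywhere, the image $M_\omega$ is an embedded $k$-fold cover of $\mathbb T$. It is connected if $\zeta=e^{2\pi i/k}$, and has $k$ components if $\zeta=1$. We parametrize it by $\Delta\times\mathbb U_k$, where $\Delta$ is the fundamental box of $\mathbb T$ centred at $0$.

**Lemma 7.** *Under (H), $|M_\omega|_\alpha\le A_0$ and $\tau_{M_\omega}\ge\tau$. In the parameters $(u,\xi)$, the metric of $M_\omega$ is flat and does not depend on $\omega$.*

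*Proof.* Bumps of equal parity have supports with disjoint interiors. The metric is therefore
$$\sum_i\mathrm du_i^2+b^2\sum_J(\mathrm d\chi_J)^2=\sum_i\big(1+(b/\ell)^2g(u_i/\ell)\big)\mathrm du_i^2,\qquad g=\sum_j\chi'(\cdot-j)^2 .$$
The cross terms vanish because $\sum_j(\chi\chi')(\cdot-j)=0$.

Put $\sigma(s)=\int_0^s(1+(b/\ell)^2g(s'/\ell))^{1/2}\mathrm ds'$. The coordinates $\sigma(u_i)$ are Euclidean. Hence the exponential maps are translates of $\Phi_\omega$ composed with $\sigma^{-1}$ in each coordinate.

We have $b\le\ell^\alpha$ and $(b/\ell)^2\le\ell^{\alpha-1}$. So $\mathrm d\Phi_\omega$ and $\sigma'$ have $C^{\alpha-1}$ norms bounded in terms of $d$ and $\alpha$, and $1\le\sigma'\le2$. This bounds $|M_\omega|_\alpha$.

For the reach, we use the formula [Federer, 1959]
$$\tau_M=\inf_{x\ne y}\frac{\|y-x\|^2}{2\,\mathrm{dist}(y-x,T_xM)}.$$
The ratio is at least $\tau$ when $\|y-x\|\ge2\tau$. Otherwise $x$ and $y$ have parameters $(u,\xi)$ and $(u',\xi')$ with $\|u-u'\|\le\pi\tau$. If $\xi\ne\xi'$, then $|\xi-\xi'|\ge4/k$, so
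$$\|y-x\|\ge4\tau-C\tau b/\ell\ge2\tau,$$
a contradiction. Thus $\xi=\xi'$ and $d_M(x,y)\le C\tau\le\rho_0$. By (G1) and Taylor's formula, the ratio is then at least $1/(4L_0)\ge\tau$. ∎

Choose $R\asymp V$ so that the volume $\mathsf v$ of $M_\omega$ is within a constant of $V/\sqrt\kappa$. For a small constant $\varepsilon$, the density $(1+\varepsilon\varphi)/\mathsf v$ belongs to the model whenever $\varphi$ has mean zero and bounded $C^\beta$ norm in the Euclidean coordinates. Let $\phi\ge0$ be a fixed smooth bump in these coordinates, supported in $[-1/4,1/4]^d$, with $\phi(0)=1$.

Write $X_i=\Phi_\omega(U_i,\xi_i)$. For all densities used below, the $U_i$ are uniform on $\mathbb T$ in the Euclidean coordinates. Link $i$ and $j$ if $U_i$ and $U_j$ are within sup-distance $4\ell$ in these coordinates. Given $U_i$, this has a constant probability $\varpi\asymp1/S$. Call the resulting components *clusters*.

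Two clusters never meet the same bump. When $\omega$ is drawn uniformly given $\zeta$, we therefore have the following property.

**(I)** *Given all the $(U_i,\xi_i)$, the law of the data does not change if the labels of one cluster are multiplied by a common element of $\mathbb U_k$.*

Indeed, this operation amounts to multiplying the coefficients $\omega_J$ of the bumps met by that cluster, which preserves the law of $\omega$.

#### Lower bound in Theorem 1

Take $\zeta=-1$, a uniform $\omega$ and the uniform density. Let $2\le n\le\log(1/\varpi)/(4\varpi)$, and let $Z$ be the number of isolated indices.

If $n\le\varpi^{-2/3}$, the first index is isolated with probability at least $1-\varpi^{1/3}$. Otherwise we use $(1-\varpi)^{-n}\le\varpi^{-1/2}$, which gives $\mathbb EZ=n(1-\varpi)^{n-1}\ge\varpi^{-1/6}$. Distinguishing whether two link neighbourhoods overlap, we get
$$\mathbb E[Z(Z-1)]\le n^2\big[(1-2\varpi)^{n-2}+2^d\varpi(1-\varpi)^{n-2}\big].$$
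Hence $\mathbb EZ^2/(\mathbb EZ)^2\to1$ as $\varpi\to0$. Under (H), an isolated index thus exists with probability at least $2/3$ in both cases.

Let $i$ be the first isolated index. Since $M_\omega$ is connected, an unfolding must join $i$ to some other index. Let $j$ be the first such index in the output graph.

By (I), $\xi_i$ is uniform given the data, the positions $U$ and the other labels. The points $(U_i,1)$ and $(U_i,-1)$ are at intrinsic distance at least $R>2$. So $d_M(X_i,X_j)>1$ with conditional probability at least $1/2$. Every procedure therefore fails with probability at least $1/3$ for some $\omega$. ∎

#### Lower bound in Theorem 2

Take $\zeta=-1$ and the density $(1+\varepsilon\xi\phi)/\mathsf v$. Let $\omega$ and $\omega'$ differ only at $J=0$ and its periodic copies. After a common translation,
$$x_0=\Phi_\omega(0,1)=\Phi_{\omega'}(0,-1).$$
The two values of $f(x_0)$ are $(1\pm\varepsilon)/\mathsf v$.

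Build both samples from the same $(U_i,\xi_i)$. They coincide unless some $U_i$ meets the bump $\chi_0$, so they coincide with probability at least $(1-\varpi)^n$. Le Cam's two-point lemma gives $\mathcal R_n\ge ce^{-Cn/S}$.

For the other term, fix $\omega$ and put $h=N^{-1/(2\beta+d)}$. Compare the uniform density with $(1+\varepsilon h^\beta\xi\phi(\cdot/h))/\mathsf v$. The Kullback–Leibler divergence between the samples is at most $CNh^{2\beta+d}=C$. Hence $\mathcal R_n\ge ch^\beta$. ∎

#### Lower bound in Theorem 3

Take a uniform $\omega$ and the uniform density, and compare $\zeta=1$ with $\zeta=-1$. The support has two components in the first case and one in the second.

Put $q=R/(2\ell)\asymp V\tau^{-1/\alpha}$. Let $\mathcal E$ be the event that each cluster misses an entire layer of bumps $\{J:J_1\equiv j\bmod 2q\}$, where $j$ may depend on the cluster.

Given $U$, different clusters produce independent data. On $\mathcal E$, represent the points of a cluster with $u_1\in[j\ell,j\ell+R)$. Their labels remain independent and uniform. The bumps they meet have $j<J_1<j+2q$, so the joint law of their coefficients does not depend on $\zeta$. The total variation distance between the two mixtures is therefore at most $\mathbb P(\mathcal E^c)$.

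This probability is small in two ranges of $n$.

- *Suppose $n\le e^{-2}/\varpi$.* A point meets at most two layers, so $\mathcal E$ holds unless some cluster has at least $q$ points. Counting trees bounds the probability of this by
$$\binom nq q^{q-2}\varpi^{q-1}\le\varpi^{-1}e^{-q}\le Cq^de^{-q}.$$

- *Suppose $n\le\frac12q\log q$.* The even layers divide $\mathbb T$ into $q$ equally likely strips. By the coupon collector theorem, one strip is empty with probability tending to $1$ as $q\to\infty$.

Since $\log q\ge c\log S$, under (H) we have $\mathbb P(\mathcal E^c)\le1/4$ whenever $n\le c(S+V\tau^{-1/\alpha}\log S)$. Every estimator of the number of components then errs with probability at least $3/8$ under some law of the model. ∎

#### Necessity in Theorem 4

Take $\zeta=e^{2\pi i/k}$, a uniform $\omega$, and the two densities
$$f_\theta=\frac{1+\varepsilon\phi\,\mathrm{Re}(e^{i\theta}\xi)}{\mathsf v},\qquad\theta\in\{0,\pi/k\}.$$
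For real $a$, the sum $\sum_{\xi\in\mathbb U_k}(1+a\,\mathrm{Re}(e^{i\theta}\xi))^k$ equals $2k(a/2)^k\cos k\theta$ plus a term free of $\theta$. So the two values of $\int f^k$ differ by at least a positive constant depending on $k$ and $V$.

Given $U$, the labels of a cluster have a law proportional to
$$\prod_j\big(1+\varepsilon\phi(U_j)\,\mathrm{Re}(e^{i\theta}\xi_j)\big).$$
By (I), we may replace every $\xi_j$ by $\gamma\xi_j$ and average over $\gamma\in\mathbb U_k$, without changing the law of the data.

If the cluster has fewer than $k$ points, the product is a trigonometric polynomial of degree less than $k$ in $e^{i\theta}\gamma$. Only its constant term survives the averaging, and this term is free of $\theta$. The two mixtures thus agree on the event that all clusters have fewer than $k$ points.

Suppose the condition of the theorem fails. Then $n^k\varpi^{k-1}$ is bounded along a subsequence. A given set of $k$ indices is connected with probability at most $\pi_n=k^{k-2}\varpi^{k-1}$. This event is independent of all the events attached to disjoint sets, and at most $kn^{k-1}$ sets intersect the given one.

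Since $n^{k-1}\pi_n\to0$, the Lovász local lemma applies with weights $2\pi_n$. It shows that no set of $k$ indices is connected with probability at least $(1-2\pi_n)^{n^k}$, which stays bounded away from $0$. Le Cam's lemma then excludes uniform consistency. ∎
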